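# Persistent spurious points in branch-and-bound methods for hierarchical global optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reformulations by an improvement function may create spurious points. For generalized semi-infinite constraints whose index sets are described by inequalities, such points are known to be absent for generic data. We show that this fails for equations, whichever reformulation is used. For every $r$ there is a nonempty open set of smooth generalized semi-infinite problems, and one of bilevel problems, on which no method relying only on bounds for the data and their derivatives up to order $r$ can be guaranteed to approximate the optimal value. The lower level has four variables and three equations. The upper level dimension depends on $r$.

For multilevel problems with only inequality constraints on boxes, we give a branch-and-bound method that terminates for all tolerances on generic smooth data with up to three levels. Nonconvex coupling constraints are allowed. From four levels on, no method relying only on bounds for function values has this property.

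**Key words:** Spatial branch-and-bound; improvement function; generalized semi-infinite optimization; bilevel optimization; equality constraints; genericity.

## 1 Introduction

Let $X$ and $\Sigma$ be boxes, and let $\varphi:\Sigma\to\mathbb R$, $f,\omega:X\times\Sigma\to\mathbb R$ and $e:X\times\Sigma\to\mathbb R^m$ be smooth. We study the generalized semi-infinite problem

$$GSIP:\qquad \min_{s\in\Sigma}\ \varphi(s)\quad\text{s.t.}\quad f(x,s)\ge0\ \text{ for all }x\in X\text{ with }\omega(x,s)\le0,\ e(x,s)=0,$$

as well as bilevel and multilevel problems. We write $p=(\varphi,f,\omega,e)$ for the data, $F(p)$ for the feasible set and $v(p)$ for the infimum. Boxes are compact with nonempty interior, and smooth means $C^\infty$. A property is *generic* if it holds on a countable intersection of open dense sets of data in the $C^\infty$ topology.

For $m=0$ the set $F$ is contained in

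$$\Psi=\{s\in\Sigma\mid \min_{x\in X}\max\{\omega(x,s),f(x,s)\}\ge0\}.$$

Günzel, Jongen and Stein [13] showed that $\operatorname{cl}F=\Psi$ holds generically, which justifies algorithms that work with $\Psi$ [19]. Schwarze, Stein, Kirst and Rodestock [21] use a max-type function of the same kind, the improvement function, to enclose all global minimal points of a nonconvex problem. Their motivation is that such problems occur as lower levels of larger models. They call the points added by the reformulation *spurious*, point out the difficulties caused by equations, and ask for a characterization of $\Psi\setminus\operatorname{cl}F$.

In a single problem, spurious points signal a degeneracy that a perturbation removes. In a hierarchy, an upper level may profit from steering a lower level into a degeneracy. This raises the question whether spurious points can *persist*, that is, occur on an open set of data. Our answers are the following.

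- The set $\Psi$ consists exactly of the limits of feasible points of perturbed problems. This description extends to equations, and with at most one equation spurious points remain generically absent (Proposition 2.4).
- With three equations in four lower level variables, spurious points can persist and change the optimal value. No fixed number of derivatives suffices to discard them for all upper level dimensions (Theorem 2.6). The same holds for bilevel problems (Corollary 2.7).
- With inequalities only, nested improvement functions solve generic problems with up to three levels (Theorem 4.3). From four levels on, spurious points can persist, and no method based on bounds for function values discards them (Theorem 5.1).

The negative results concern methods that access the data through bounding procedures (Definition 2.1). They do not apply to symbolic methods such as quantifier elimination.

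For a single level, equations can be handled under a generically valid constraint qualification [12]. The semi-infinite and bilevel methods of [8, 22] treat lower level equations by assuming that these determine some variables uniquely. Theorem 2.6 shows that genericity cannot replace such a structural assumption.

Franek and Krčál [10] related the robustness of zeros under uniform perturbations to extension problems for maps into spheres, and [10, 11] derive undecidability results from this. Our obstruction is a lack of information, so it also applies to methods with unlimited computing power. It rests on a polynomial map with an isolated zero that $C^r$-small perturbations can remove, while $C^\infty$-small ones cannot. For maps $\mathbb R^4\to\mathbb R^3$ this also answers negatively the question in [7] whether a topologically removable isolated zero can always be removed by a smooth homotopy.

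Global methods for nonconvex bilevel problems under regularity assumptions include [16, 18], and worst-case pathologies are studied in [2, 4]. Generic uniqueness and stability for two levels with a one-dimensional leader is proved in [6]. Our multilevel recursion combines the improvement function with the backward recursion for games of perfect information from [15].

Section 2 treats lower level equations. Section 3 introduces the multilevel method, and Section 4 proves its generic termination. Section 5 gives the four-level example, and Section 6 collects final remarks.

## 2 Spurious points caused by equations

### 2.1 Points that cannot be discarded

Bounding procedures for a function $\phi$ assign numbers $\ell_\phi(B)\le\min_B\phi$ and $u_\phi(B)\ge\max_B\phi$ to each sub-box $B$. As in [21], they are *monotone* if the bounds do not deteriorate on sub-boxes. They are *convergent* if, along nested boxes shrinking to a point, both bounds tend to the value of $\phi$ there. With the diagonal length $\operatorname{diag}(B)$, an example is

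$$\ell_\phi(B)=\min_B\phi-\operatorname{diag}(B),\qquad u_\phi(B)=\max_B\phi+\operatorname{diag}(B).\tag{1}$$

**Definition 2.1.** *A method of order $r$ is a deterministic algorithm that accesses the data only through bounding procedures for them and for their partial derivatives up to order $r$. It is valid if, for all data from some dense set and all monotone convergent procedures, its output is correct whenever it stops.*

The dense set may consist of polynomial data or of generic data. Small boxes model point evaluations in arbitrary finite precision.

**Lemma 2.2.** *Suppose that a method of order $r$ stops on $p$ with the procedures (1). Then all data in some $C^r$-neighborhood of $p$ possess monotone convergent procedures with which it returns the same output.*

*Proof.* Let $d_0>0$ be the smallest diagonal of a queried box, and let $|\phi'-\phi|\le d_0$. On boxes with diagonal at least $d_0$, use for $\phi'$ the bounds (1) of $\phi$. On smaller boxes use the exact range of $\phi'$. These bounds are correct, monotone and convergent, and they reproduce the run. □

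**Definition 2.3.** *For $0\le r\le\infty$, let $\Psi^r(p)$ be the set of limits of points $s^\nu\in F(p^\nu)$, where the smooth data $p^\nu$ tend to $p$ in $C^r$. The elements of $\Psi^r(p)\setminus\operatorname{cl}F(p)$ are the spurious points of order $r$.*

By Lemma 2.2, if a method of order $r$ only ever returns closed supersets of $F$, then its output with (1) contains $\Psi^r$.

**Proposition 2.4.**

*a) For $m=0$ we have $\Psi^r=\Psi$ for all $r$.*

*b) For $m=1$ we have $\Psi^0=\Psi^\infty$.*

*c) For every $m$, generic data satisfy $\Psi^\infty=\operatorname{cl}F$.*

*Proof.* a) The inequality defining $\Psi$ holds on $F$ and passes to uniform limits. Conversely, each $s\in\Psi$ becomes feasible when $\omega$ is replaced by $\omega+t$ with $t>0$.

b) Let $s\in\Psi^0$ be the limit of $s^\nu\in F(p^\nu)$, let $t>0$, and put $\psi=\max\{\omega,f\}(\cdot,s)$. Choose a finite union $K$ of boxes with $\{\psi\le-t\}\subseteq K\subseteq\{\psi<0\}$. For large $\nu$ the function $e^\nu(\cdot,s^\nu)$ has no zero in $K$. Hence $e(\cdot,s)$ is nonnegative or nonpositive on each component of $K$. Let $\chi$ be smooth and equal to $1$ or $-1$ on these components accordingly. Then $s$ is feasible for $(\varphi,f+t,\omega+t,e+\tau\chi)$ for every $\tau>0$.

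c) We use the category argument of [9]. Let $F^\circ(p)\subseteq F(p)$ be defined with $f>0$ in place of $f\ge0$. For each $V$ in a countable base of $\Sigma$, the set $A_V=\{p\mid F^\circ(p)\cap V\ne\emptyset\}$ is open. Thus a generic $p$ lies on the boundary of none of these sets. If $\Psi^\infty(p)$ meets $V$, replacing $f^\nu$ by $f^\nu+1/\nu$ shows $p\in\operatorname{cl}A_V$. Hence $p\in A_V$, and $F(p)$ meets $V$. □

### 2.2 A zero that smooth perturbations cannot remove

Let $\mathbb B$ be the closed unit ball of $\mathbb R^4$ and $\mathbb S^3$ its boundary. We identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. A form is a homogeneous polynomial, and cohomology has rational coefficients. We use four classical facts.

**(F1)** A smooth map $\Theta:\mathbb S^3\to\mathbb S^2$ is null-homotopic if and only if its Hopf invariant $\int A\wedge dA$ vanishes, where $dA$ is the pull-back of the normalized area form [5, §17].

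**(F2)** For a compact orientable 3-manifold $M$, the image of $H^1(M)\to H^1(\partial M)$ has half the dimension of $H^1(\partial M)$ [14, Lem. 3.5].

**(F3)** The parameter set of a semialgebraic family of pairs of sets splits into finitely many connected semialgebraic pieces, over each of which the family of pairs is topologically trivial (Hardt's theorem, [3, Th. 9.3.2]).

**(F4)** Let the real polynomial $g$ have a critical point at $0$ that is isolated over $\mathbb C$. Then there is a polynomial family $g_u=g+\sum_{j=1}^\mu u_jb_j$ with the following property. For each smooth $G(x,t)$ with $G(\cdot,0)=g$ there are smooth germs $\Phi$ and $u$ with $\Phi(x,0)=x$, $u(0)=0$ and $G(\Phi(x,t),t)=g_{u(t)}(x)$ near $(0,0)$ (versality theorem, [1, §8]).

**Proposition 2.5.** *For every even $d\ge4$ there are a real form $g$ of degree $d$ and a complex form $P$ of some degree $N\ge d$ on $\mathbb R^4$ such that $e^\star=(g,P)$ has the following properties.*

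*a) For some smooth map $w$ supported in $\mathbb B$, the map $e^\star+w$ has no zero in $\mathbb R^4$.*

*b) Every map in some $C^\infty(\mathbb B)$-neighborhood of $e^\star$ has a zero in $\mathbb B$.*

The idea is that the zero set of $g$ can be smoothed in only finitely many ways. In contrast, $P$ can wind around it in infinitely many ways that create no topological obstruction for $e^\star$.

*Proof.* **Step 1: The form $g$.** Put

$$g_0(x)=\prod_{j=1}^{d/2}\bigl(x_1^2+x_2^2-j(x_3^2+x_4^2)\bigr).$$

On $\mathbb S^3$ this is a polynomial in $x_1^2+x_2^2$ with $d/2$ simple zeros in $(0,1)$. For small $\gamma>0$, the set $T=\{x\in\mathbb S^3\mid |g_0(x)|\le\gamma\}$ therefore consists of $d/2$ thickened tori, and $V=H^1(T)$ has dimension $d$.

Each function in a sufficiently small open $C^1(\mathbb S^3)$-neighborhood of $g_0$ has the sign of $g_0$ outside $T$. Moreover, its zero set is a regular level and a deformation retract of $T$. Call the functions in this neighborhood *admissible*.

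The form $\sum_jx_j^d$ has nonzero discriminant. Hence so has $g=g_0+\tau\sum_jx_j^d$ for all but finitely many $\tau$. Fix such a $\tau$ so small that $g$ is admissible. Then (F4) applies to $g$.

**Step 2: Finitely many subspaces.** For $u\in\mathbb R^\mu$ and $\rho\in(0,1]$ define

$$M_{u,\rho}=\{x\in\mathbb B\mid g_u(\rho x)=0\},\qquad \Lambda_{u,\rho}=\operatorname{im}\bigl(H^1(M_{u,\rho}\cup T)\to V\bigr).$$

Apply (F3) to the pairs $(M_{u,\rho}\cup T,T)$. Along a path in one piece, the trivialization yields homeomorphisms of pairs whose restrictions to $T$ are homotopic to the identity. So $\Lambda_{u,\rho}$ is constant on each piece. Let $\mathcal L$ be the finite collection of those $\Lambda_{u,\rho}$ whose dimension is at most $d/2$.

**Step 3: A quadratic form.** Homotopy classes of maps $T\to\mathbb C\setminus\{0\}$ correspond to the integral classes in $V$. Let smooth maps $\theta_1,\dots,\theta_d:T\to\mathbb S^1$ represent an integral basis, and put $\theta_c=\prod_j\theta_j^{c_j}$ for $c\in\mathbb Z^d$. Choose a smooth $\vartheta:\mathbb R\to[-\pi/2,\pi/2]$ that has the sign of its argument and equals $\pm\pi/2$ outside $(-\gamma/2,\gamma/2)$. Define $\Theta_c:\mathbb S^3\to\mathbb S^2$ by

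$$\Theta_c=\bigl(\sin\vartheta(g_0),\ \theta_c\cos\vartheta(g_0)\bigr),$$

where the second component is zero outside $T$. Up to a constant factor, the pull-back of the area form is $\sum_jc_j\,d(\sin\vartheta(g_0))\wedge d\arg\theta_j$. This is linear in $c$. Hence the Hopf invariant of $\Theta_c$ is a quadratic form $q(c)$, which we extend to $V$.

Let $P:\mathbb S^3\to\mathbb C$ be continuous, without zeros on $T$, and of class $c$ there. Then $(g,P)$ is homotopic to $\Theta_c$ in $\mathbb R^3\setminus\{0\}$. Indeed, first deform $g$ linearly to $\sin\vartheta(g_0)$. Then deform the second component by a homotopy without zeros on $\{g_0=0\}$, extended to $\mathbb S^3$ by Tietze's theorem. Thus, by (F1),

$$(g,P)|_{\mathbb S^3}\text{ is null-homotopic in }\mathbb R^3\setminus\{0\}\iff q(c)=0.\tag{2}$$

Let $V_\pm\subseteq V$ be the image of $H^1(A_\pm)$, where $A_\pm=\{x\in\mathbb S^3\mid\pm g_0(x)\ge-\gamma\}$. The Mayer–Vietoris sequence gives $V=V_+\oplus V_-$, and (F2) gives $\dim V_\pm=d/2$.

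For each $c\in V_+$, a positive multiple of $c$ is represented by some $P$ without zeros on $A_+$. Then $(g,P)$ omits the ray $[0,\infty)\times\{0\}$, whose complement is contractible. So $q$ vanishes on $V_+$, and likewise on $V_-$. It follows that $q(c_++c_-)=\beta(c_+,c_-)$ for a bilinear form $\beta$ on $V_+\times V_-$.

**Step 4: The form $P$.** We claim that $q$ has a zero outside $\bigcup\mathcal L$. This is clear for $\beta=0$. Otherwise choose $y\in V_-$ with $\beta(\cdot,y)\ne0$. The polynomial map

$$(c_+,c_-)\mapsto c_++\beta(c_+,y)\,c_--\beta(c_+,c_-)\,y$$

takes values in $\{q=0\}$. If its image were contained in $\bigcup\mathcal L$, it would lie in a single member, since $\mathbb Q$ is infinite. But the image contains $V_+$. It also contains a vector outside $V_+$, because $\dim V_-\ge2$ allows us to choose $c_-$ linearly independent of $y$. Its span thus has dimension larger than $d/2$, which proves the claim.

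After scaling we have an integral class $c\notin\bigcup\mathcal L$ with $q(c)=0$. On $T$ the antipodal map is homotopic to the identity, by rotating the $(x_1,x_2)$-plane and the $(x_3,x_4)$-plane. So the even function $\theta_c(x)\theta_c(-x)$ has class $2c$.

Extend it to an even continuous function on $\mathbb S^3$, and approximate the extension within $1/2$ by an even polynomial. Multiplying the homogeneous parts by powers of $|x|^2$ yields a form $P$ of degree $N\ge d$. It has no zero on $T$, and its class is $2c$.

By (2) and homogeneity, the restriction of $e^\star$ to $\{|x|\ge1/2\}$ extends to a continuous map on $\mathbb R^4$ without zeros. Smoothing this map inside $\mathbb B$ proves a).

**Step 5: Proof of b).** Assume that maps $(g_\nu,P_\nu)$ without zeros in $\mathbb B$ converge to $e^\star$ in $C^\infty(\mathbb B)$. By Sard's theorem, after adding small constants we may assume that $0$ is a regular value of each $g_\nu$.

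We place a subsequence on a smooth curve, as in [17, §2]. Choose smooth functions $\chi_\nu$ with pairwise disjoint compact supports in $(0,2)$ and $\chi_\nu(1/\nu)=1$. Replace the sequence of maps by a subsequence with $\|\chi_\nu\|_{C^\nu}\|g_\nu-g\|_{C^\nu}\le2^{-\nu}$. Then

$$G(x,t)=g(x)+\sum_\nu\chi_\nu(t)\,(g_\nu(x)-g(x))$$

is smooth, with $G(\cdot,0)=g$ and $G(\cdot,1/\nu)=g_\nu$. Take $\Phi$ and $u$ from (F4), and fix a sufficiently small $\rho>0$. Put $u^\nu=u(1/\nu)$ and $M=M_{u^\nu,\rho}$.

The functions $\rho^{-d}g_{u^\nu}(\rho x)$ tend to $g$ in $C^1(\mathbb B)$, so they are admissible for large $\nu$. They have the regular value $0$, since $\Phi(\cdot,1/\nu)$ is a local diffeomorphism. Hence $M$ is a compact orientable 3-manifold whose boundary is a deformation retract of $T$. By (F2), $\Lambda_{u^\nu,\rho}$ belongs to $\mathcal L$.

The function $x\mapsto P_\nu(\Phi(\rho x,1/\nu))$ has no zero on $M$, and on $T$ it converges uniformly to $\rho^NP$. For large $\nu$ it therefore maps $M\cup T$ to $\mathbb C\setminus\{0\}$ and has class $2c$ on $T$. This gives $2c\in\Lambda_{u^\nu,\rho}$, contradicting the choice of $c$. □

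### 2.3 Persistence

The zero of $e^\star$ is highly degenerate. However, an upper level with enough variables can restore such a degeneracy after every small perturbation of the data.

**Theorem 2.6.** *Let $r\in\mathbb N_0$, $X=[-1,1]^4$ and $m=3$. There are a box $\Sigma$ and a nonempty open set $\mathcal O$ of smooth data such that every $p\in\mathcal O$ satisfies the following.*

*a) $0.4\le v(p)\le0.6$.*

*b) There is a spurious point $s^\star$ of order $r$ with $\varphi(s^\star)<0.1$.*

*c) No valid method of order $r$, run on $p$ with the procedures (1), returns a lower bound for $v(p)$ larger than $0.1$.*

*Proof.* Apply Proposition 2.5 with $d>r$. Consider the polynomial maps $a=(a_1,a_2):\mathbb R^4\to\mathbb R\times\mathbb C$ with $\deg a_1<d$ and $\deg a_2<N$, and identify them with their coefficient vectors in $\mathbb R^K$. On $\Sigma=[0,1]\times[-\delta,\delta]^K$, with $s=(s_0,a)$, define the data $p^0$ by

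$$\varphi^0=s_0,\qquad f^0=s_0-\tfrac12,\qquad\omega^0=-1,\qquad e^0(x,s)=e^\star(x)+a(x).$$

Let $\mathcal O$ consist of all smooth data whose partial derivatives up to order $N'\ge N$ differ from those of $p^0$ by less than $\eta$.

By Proposition 2.5b) we may fix $N'$ and $\delta$ such that, for all sufficiently small $\eta\le\min\{\delta,1/20\}$, the map $e(\cdot,s)$ has a zero in $\mathbb B$ for all $p\in\mathcal O$ and $s\in\Sigma$. Feasibility then requires $s_0\ge\frac12-\eta$, and it follows from $s_0\ge\frac12+\eta$. This proves a).

Fix $p\in\mathcal O$. Let $J(a)\in[-\eta,\eta]^K$ collect the Taylor coefficients at $x=0$ of $(e-e^0)(\cdot,(0,a))$, of orders below $d$ in the first component and below $N$ in the second. Brouwer's theorem yields $a^\star$ with $a^\star=-J(a^\star)$. Put $s^\star=(0,a^\star)$. By Taylor's theorem, the two components of $e(x,s^\star)-e^\star(x)$ are bounded on $X$ by

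$$C\eta|x|^d\quad\text{and}\quad C\eta|x|^N,\tag{3}$$

where $C$ depends only on $X$ and $N$.

Write $D_\rho(y_1,y_2)=(\rho^dy_1,\rho^Ny_2)$, and let $p_\rho$ arise from $p$ by replacing $e$ with

$$e_\rho(x,s)=e(x,s)+D_\rho\,w(x/\rho).$$

Since $d>r$, the data $p_\rho$ tend to $p$ in $C^r$ as $\rho\to0$.

For $x\in X$ put $\lambda=\max\{\rho,|x|\}$. By homogeneity and (3), and because $w$ vanishes outside the open unit ball,

$$\bigl|D_\lambda^{-1}e_\rho(x,s^\star)-(e^\star+w)(x/\lambda)\bigr|\le2C\eta.$$

We choose $\eta$ so small that $2C\eta<\min_{\mathbb B}|e^\star+w|$, a condition that does not depend on $p$. Then $e_\rho(\cdot,s^\star)$ has no zero in $X$, and so $s^\star\in F(p_\rho)$. As $\varphi(s^\star)<\eta$, part a) gives $s^\star\notin\operatorname{cl}F(p)$. This proves b).

The absence of zeros at $s^\star$ persists under uniformly small changes of $p_\rho$. Every $C^r$-neighborhood of $p$ therefore contains a nonempty open set of data with $v<0.1$. Lemma 2.2 now yields c). □

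The effect does not depend on the lower level becoming infeasible.

**Corollary 2.7.** *For every $r\in\mathbb N_0$ there is a nonempty open set of smooth bilevel problems, with four lower level variables, three lower level equations and an always feasible lower level, that has the following property. No valid method of order $r$, run on one of them with (1), returns a lower bound within $1$ of the leader's infimum. This holds for the optimistic and for the pessimistic formulation.*

*Proof.* Repeat the construction with $X=[-1,1]^3\times[-1,4]$. Let $\mathbb B'$ be the ball of radius $1/2$ around $(0,0,0,3)$. Modify $e^\star$ smoothly inside $\mathbb B'$ so that the center becomes a zero with surjective Jacobian. For small $\delta$, $\eta$ and $\rho$, all systems under consideration then have a zero in $\mathbb B'$.

In the reference problem, the follower minimizes $x_4$ subject to $e(x,s)=0$, and the leader minimizes $-x_4$. For data in $\mathcal O$ the follower always has a feasible point in $\mathbb B$, so the leader's infimum is at least $-1-3\eta$. For $p_\rho$ and $s=s^\star$ all feasible points lie in $\mathbb B'$, so the infimum is at most $-\frac52+\eta$. It stays below $-2.3$ for data near $p_\rho$, and Lemma 2.2 applies. □

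## 3 A branch-and-bound method for several levels

From now on there are no equations. Level $i=1,\dots,k$ observes the *history* $h\in H_i=X_1\times\dots\times X_{i-1}$ and chooses $x_i$ from a box $X_i$. It minimizes $f_i$ subject to $\omega_i\le0$, anticipating the later levels. Both functions are continuous on $X=X_1\times\dots\times X_k$ and may depend on all variables. A choice that makes the next level infeasible is itself infeasible.

### 3.1 Nested improvement functions

The *outcomes* of level $i$ form the disjoint union $Z_i=X\,\dot\cup\,\{\bot_h\mid h\in H_i\}$ of $X$ and a copy of $H_i$. Here $\bot_h$ stands for infeasibility and has infinite distance from $X$. We write $\pi:Z_i\to H_i$ for the projection and $A(h)=A\cap\pi^{-1}(h)$. With $f_i(\bot)=+\infty$, put

$$\psi_i(z',z)=\max\{\omega_i(z'),\,f_i(z')-f_i(z)\}\quad(z'\in X),\qquad\psi_i(\bot,z)=+\infty.$$

We say that $z'$ *improves* $z$ if $\psi_i(z',z)<0$. Starting with $\mathcal R_{k+1}=X$, let $z\in Z_i(h)$ belong to $\mathcal R_i$ if both of the following hold.

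**(R1)** Either $z=\bot_h$, or $z\in\mathcal R_{i+1}\cap X$ and $\omega_i(z)\le0$.

**(R2)** For each $x_i\in X_i$, some $z'\in\mathcal R_{i+1}(h,x_i)$ does not improve $z$.

Put $\mathcal R=\mathcal R_1$. For $k=1$, the set $\mathcal R\cap X$ is the fixed-point set of [21].

Above the last level, infima need not be attained. An *$\varepsilon$-policy* therefore consists of maps $\sigma_i:H_i\to Z_i$, with $\sigma_{k+1}=\mathrm{id}$, chosen as follows. Consider the outcomes $\sigma_{i+1}(h,x_i)$, $x_i\in X_i$, that lie in $X$ and satisfy $\omega_i\le0$. If there are none, then $\sigma_i(h)=\bot_h$. Otherwise $\sigma_i(h)$ is one of them that is $\varepsilon$-minimal for $f_i$, and exactly minimal if $i=k$.

Such policies exist for each $\varepsilon>0$. The cluster points of their outcomes $\sigma_1$ as $\varepsilon\to0$ form the nonempty set $S$ of *solutions*. For a feasible problem with $k=1$ these are the global minimal points. For $k=2$ they include the optimistic and the pessimistic solutions. The points of $\mathcal R\setminus S$ are called *spurious*.

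**Lemma 3.1.** *All sets $\mathcal R_i(h)$ are nonempty. The relation $z\in\mathcal R_i$ is preserved if $z$ converges and the data converge uniformly. Moreover, $S\subseteq\mathcal R$.*

*Proof.* We use downward induction on $i$. Condition (R1) passes to limits. So does (R2), since the points $z'$ have a convergent subsequence and improvement is an open relation.

If some point of $X$ over $h$ satisfies (R1), then a minimizer of $f_i$ among these points satisfies (R2). Otherwise $\bot_h$ does.

Finally, let $\sigma^\nu$ be $\varepsilon_\nu$-policies with $\varepsilon_\nu\to0$, and let $\sigma_i^\nu(h^\nu)\to z$. By induction $z$ satisfies (R1). Each cluster point of $\sigma_{i+1}^\nu(h^\nu,x_i)$ lies in $\mathcal R_{i+1}$ and cannot improve $z$. Hence $z\in\mathcal R_i$. □

### 3.2 The algorithm

In iteration $\nu$ we use the grids obtained by bisecting all edges $\nu$ times. A *cell* of $Z_i$ is a grid box of $X$, or a set $\bot_{H'}$ for a grid box $H'\subseteq H_i$. It lies *over* its projection to $H_i$. We set $\ell_{f_i}(\bot_{H'})=+\infty$.

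**Algorithm 1.** *Input:* a tolerance $\rho>0$.

1. Initialize $\mathcal W_{k+1}=\{X\}$ and $\mathcal W_i=\{X,\bot_{H_i}\}$ for $i\le k$.
2. For $i=k,\dots,1$:
   - Discard from $\mathcal W_i$ each box $B$ with $B\notin\mathcal W_{i+1}$ or $\ell_{\omega_i}(B)>0$.
   - Discard from $\mathcal W_i$ a cell $B$ over $H'$ if, for some grid box $Y\subseteq X_i$, all cells $B'\in\mathcal W_{i+1}$ over $H'\times Y$ are boxes with $\max\{u_{\omega_i}(B'),\,u_{f_i}(B')-\ell_{f_i}(B)\}<0$.
3. If $\bigcup\mathcal W_1$ has diameter less than $\rho$, return it. Otherwise subdivide all cells in all lists and go to step 2.

**Theorem 3.2.** *With monotone convergent bounding procedures, $\bigcup\mathcal W_1$ always contains $\mathcal R$. Algorithm 1 terminates if and only if $\operatorname{diam}\mathcal R<\rho$.*

*Proof.* By induction over the steps, every current cell that meets $\mathcal R_i$ is in $\mathcal W_i$. Indeed, such a cell survives the first test by (R1). It survives the second, because a point $z'$ from (R2) lies in a cell of $\mathcal W_{i+1}$ over $H'\times Y$.

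If the stopping test is ignored, the compact sets $\bigcup\mathcal W_i$ decrease. It suffices to show, by downward induction, that their intersection is $\mathcal R_i$. Note that the bounds converge along any sequence of grid boxes shrinking to a point. This is because each subsequence has a further subsequence inside a nested chain of shrinking grid boxes, so that monotonicity applies (cf. [21, Lem. 3.2]).

Let $z\in Z_i(h)$ lie in a surviving cell in every iteration. The first test and the induction hypothesis give (R1). For $x_i\in X_i$ choose grid boxes $Y^\nu\ni x_i$. The second test fails for some cell $B'^\nu$, and a subsequence of these cells shrinks to some $z'\in\mathcal R_{i+1}(h,x_i)$. Convergence of the bounds shows that $z'$ does not improve $z$. This is (R2). □

## 4 Proof of generic termination

We show that perturbations can select among the outcomes in $\mathcal R_i$. Perturbed objects carry a tilde. We allow the data to depend on a parameter from an additional box, which is counted as part of every history. Consider two statements about arbitrarily small perturbations of the levels $i,\dots,k$.

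**(A$_i$)** For each continuous $u:Z_i\to\mathbb R$ and each $\delta>0$, one can achieve $u(\tilde z)>u(z)-\delta$ for all $h$, all $z\in\mathcal R_i(h)$ and all $\tilde z\in\widetilde{\mathcal R}_i(h)$.

**(B$_i$)** For each compact $K\subseteq\mathcal R_i$ and each open $U\supseteq K$, one can achieve $\widetilde{\mathcal R}_i(h)\subseteq U$ for all $h\in\pi(K)$.

They hold *smoothly* or *uniformly* if the added functions can be chosen small in $C^\infty$ or in $C^0$, respectively. Both are trivial for $i=k+1$.

### 4.1 Smooth perturbations

Without constraints, (A$_k$) follows by replacing $f_k$ with $f_k-tu$, an idea due to Molodtsov [20]. With constraints, some points with $\omega_k=0$ must become strictly feasible and others infeasible. This requires perturbations on many scales.

**Lemma 4.1.** *Statement (A$_k$) holds smoothly.*

*Proof.* We drop the index of $f_k$ and $\omega_k$. By approximation we may assume that $u$ is smooth. In this proof only, put $\omega(\bot_h)=-1$ and $f(\bot_h)=M$, where $M>\max_X|f|+1$. Then $\mathcal R_k(h)$ consists of those $z\in Z_k(h)$ with $\omega(z)\le0$ for which no $z'\in Z_k(h)$ satisfies $\omega(z')<0$ and $f(z')<f(z)$. This description remains valid after small perturbations of the extended functions.

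For small $t>0$ put $\tilde f=f-tu$ and $\kappa=t\delta/3$. Let $D$ be the compact set of all $y\in Z_k$ for which some $z\in\mathcal R_k(\pi(y))$ satisfies

$$u(y)\le u(z)-\delta,\qquad\tilde f(y)\le\tilde f(z)+2\kappa.$$

These inequalities imply $f(y)<f(z)$. Hence $\omega\ge0$ holds on $D$.

Say that a continuous function $\omega'$ *secures* $z\in Z_k(h)$ if there is a witness $z^\circ\in Z_k(h)$ with $\omega'(z^\circ)<0$ such that

$$\omega'(y)>0\quad\text{for all }y\in Z_k(h)\text{ with }u(y)\le u(z)-\delta,\ \ \tilde f(z)+2\kappa\le\tilde f(y)\le\tilde f(z^\circ).\tag{4}$$

Since $Z_k=H_k\times(X_k\,\dot\cup\,\{\bot\})$ is a compact product, this condition is open in $(z,\omega')$ with respect to uniform convergence.

Choose $c_0>\max\tilde f$ and put $c_l=c_0-l\kappa$. Let $\alpha\ge0$ be smooth with zero set $D$. Let $\beta_l\ge0$ be smooth and positive exactly on $\{\tilde f>c_l\}$. We construct arbitrarily small numbers $t_0,t_1,\ldots>0$ such that

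$$\omega^l=\omega-t_0\alpha+\sum_{j=1}^lt_j\beta_j$$

secures all $z\in\mathcal R_k$ with $\tilde f(z)\ge c_l$. For $l=0$ there are no such points.

Assume the assertion for $l$, and let $z\in\mathcal R_k(h)$ satisfy $\tilde f(z)\ge c_{l+1}$. Let $z^*$ maximize $u$ on $\mathcal R_k(h)$, so that $z^*\notin D$. Then $\omega^l$ secures $z^*$. For $\tilde f(z^*)\ge c_l$ this is the hypothesis. Otherwise $\beta_1,\dots,\beta_l$ vanish at $z^*$, so $\omega^l(z^*)<0$ and $z^*$ is its own witness.

The witness of $z^*$ is also a witness of $z$. To see this, take $y$ as in (4) and note that $u(y)\le u(z^*)-\delta$. If $\tilde f(y)\ge\tilde f(z^*)+2\kappa$, then $\omega^l(y)>0$ because $z^*$ is secured. Otherwise $y\in D$ and $\tilde f(y)\ge c_{l+1}+2\kappa>c_l$. This implies $l\ge1$ and $\omega^l(y)\ge t_l\beta_l(y)>0$.

Thus $\omega^l$ secures all points of the compact set $\mathcal R_k\cap\{\tilde f\ge c_{l+1}\}$. By openness, so does $\omega^{l+1}$ for small $t_{l+1}$. This completes the induction.

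Put $\tilde\omega=\omega^l$ for some $l$ with $c_l<\min\tilde f$. This function secures all of $\mathcal R_k$ and is positive on $D$. Suppose that $z\in\mathcal R_k(h)$ and $\tilde z\in\widetilde{\mathcal R}_k(h)$ satisfy $u(\tilde z)\le u(z)-\delta$. We have $\tilde\omega(\tilde z)\le0$, and $\tilde f(\tilde z)\le\tilde f(z^\circ)$ for the witness of $z$. So (4) forces $\tilde f(\tilde z)<\tilde f(z)+2\kappa$. Then $\tilde z\in D$, a contradiction. □

**Lemma 4.2.** *If (A$_{i+1}$) holds smoothly, or uniformly, then so does (B$_i$).*

*Proof.* Write $f=f_i$ and $\omega=\omega_i$, and let $M>\max_X|f|+1$ and $0<t<1$. Choose a smooth $\phi:X\to[0,1]$ that equals $1$ near $K\cap X$ and $0$ outside $U$. Put

$$\tilde f=f-2t\phi,\qquad\tilde\omega=\omega+t-2t\phi.$$

The open set $W=\{\omega<t\}\cap\operatorname{int}\{\phi=1\}$ contains $K\cap X$. Let $\chi:X\to[0,1]$ be continuous, equal to $1$ on $K\cap X$ and to $0$ outside $W$. With $\lambda=\min\{1,\max\{0,\omega+t\}/t\}$ define

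$$u=(1-\chi)\bigl((1-\lambda)f+\lambda M\bigr)+\chi\,(3M-f)\ \text{ on }X,\qquad u(\bot)=M.$$

Then $f\le u\le3M-f$ on $X$. Moreover, $u\ge M$ where $\omega\ge0$, and $u\le M$ outside $W$. Apply (A$_{i+1}$) with this $u$ and $\delta=t$. Assume that there are $z\in K(h)$ and $\tilde z\in\widetilde{\mathcal R}_i(h)\setminus U$, and put $c=\min\{f(z),M\}$.

We first show that $\tilde z\in X$ and $f(\tilde z)<c-t$. This is clear for $z=\bot_h$. Otherwise let $x_i$ be the $i$-th block of $z$. Each $z'\in\widetilde{\mathcal R}_{i+1}(h,x_i)$ satisfies $u(z')>3M-f(z)-t>M$. Hence $z'\in W$ and $f(z')<f(z)+t$, which gives $\tilde\omega(z')<0$ and $\tilde f(z')<c-t$. One of these points does not improve $\tilde z$, and the claim follows since $\phi=0$ outside $U$.

Now $\omega(\tilde z)+t\le0$, so $u(\tilde z)=f(\tilde z)$. By (R2), some $z''\in\mathcal R_{i+1}(h,\tilde x_i)$ does not improve $z$, where $\tilde x_i$ is the $i$-th block of $\tilde z$. Such a point satisfies $u(z'')\ge c$. Thus (A$_{i+1}$) yields $f(\tilde z)>c-t$, a contradiction. □

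**Theorem 4.3.** *For $k\le3$ and generic smooth data, $\mathcal R=S$ consists of a single outcome. With monotone convergent bounding procedures, Algorithm 1 then terminates for every tolerance. For a fixed tolerance it terminates on an open dense set of data.*

*Proof.* By Lemma 3.1 the data with $\operatorname{diam}\mathcal R<\rho$ form an open set. In view of Theorem 3.2, it suffices to show that this set is dense. By Lemmas 4.1 and 4.2, (B$_2$) holds smoothly.

If no $z\in\mathcal R_2\cap X$ satisfies $\omega_1(z)\le0$, then $\mathcal R=\{\bot\}$. Otherwise let $z^*$ minimize $f_1$ among these points. Let $\phi:X\to[0,1]$ be smooth, with $\phi(z^*)=1$ and a support of diameter less than $\rho$. Put $\tilde f_1=f_1-2t\phi$ and $\tilde\omega_1=\omega_1-t\phi$. Apply (B$_2$) to $K=\{z^*\}$ and

$$U=\{z\in X\mid\tilde\omega_1(z)<0,\ \tilde f_1(z)<f_1(z^*)-t\}.$$

By Lemma 3.1 we may choose this perturbation so small that $\widetilde{\mathcal R}_2$ misses the compact set $C=\{z\in X\mid\omega_1(z)\le0,\ f_1(z)\le f_1(z^*)-t\}$.

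By (R2) at the first block of $z^*$, every $z\in\widetilde{\mathcal R}$ lies in $X$ and satisfies $\tilde f_1(z)<f_1(z^*)-t$. If $\phi(z)=0$, this would give $z\in C$. Hence $\widetilde{\mathcal R}$ lies in the support of $\phi$. □

**Remark 4.4.** All perturbations are additive. The theorem therefore also holds if each $\omega_i$ is the maximum of finitely many smooth functions.

### 4.2 Uniform perturbations

For any number of levels, no method of order zero can discard more than Algorithm 1 does in the limit.

**Proposition 4.5.** *Let $z\in\mathcal R$ and let $U$ be an open neighborhood of $z$. Every uniform neighborhood of the data contains a nonempty uniformly open set of data with $\widetilde{\mathcal R}\subseteq U$.*

*Proof.* By Lemma 3.1 we only need (B$_1$) uniformly. By Lemma 4.2 it suffices to show that (B$_i$), for all parameter boxes, implies (A$_i$) uniformly.

Let $|u|<c$, and add a parameter $\tau\in[-c,c]$ on which the data do not depend. Apply (B$_i$) to

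$$K=\{(\tau,z)\mid z\in\mathcal R_i,\ \tau\le u(z)\},\qquad U'=\{(\tau,z)\mid u(z)>\tau-\delta\}.$$

The set of all $(\tau,h)$ with $\widetilde{\mathcal R}_i(\tau,h)\subseteq U'$ is open. It contains the compact set $\pi(K)=\{\tau\le\mu(h)\}$, where $\mu(h)=\max_{\mathcal R_i(h)}u$ is upper semicontinuous.

The function $\tau_L(h)=\max_{h'}(\mu(h')-L|h-h'|)$ is continuous and satisfies $\tau_L\ge\mu$. Its graph lies within distance $2c/L$ of $\pi(K)$, and hence in the above open set for large $L$. Substituting $\tau=\tau_L(h)$ into the perturbed data proves (A$_i$). □

The slope $L$ in this proof is not controlled. The next section shows that no other argument extends Theorem 4.3 to four levels.

## 5 An example with four levels

**Theorem 5.1.** *For each $k\ge4$ there is a polynomial $k$-level problem with a $C^1$-neighborhood in which all data satisfy the following.*

*a) All solutions lie in $X$ and have $f_1\ge0.995$, whereas $\mathcal R$ contains a point with $f_1\le0.005$.*

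*b) Suppose that a valid method of order zero returns closed intervals containing the value of $f_1$ at some solution. When run with (1), it cannot return an interval of length less than $0.99$.*

*Proof.* Part b) follows from a), Lemma 2.2, Lemma 3.1 and Proposition 4.5. It suffices to prove a) for $k=4$. Further levels can be appended with $X_i=[0,1]$, $f_i=x_i$ and $\omega_i=-1$, since they choose $0$ for all nearby data.

**The data.** The four levels choose $s\in[-0.1,0.1]^5$, $t\in[0,1]$, $y\in[0,1]^2$ and $\xi\in[0,1]^2$. Put

$$\begin{aligned}a&=s_1-t-y_1-y_2,\\ b_1&=s_2-20t-2y_1+y_2,& b_2&=s_3-20t+y_1-2y_2,\\ d_1&=s_4-t+y_1+20y_2,& d_2&=s_5-t+20y_1+y_2.\end{aligned}$$

Name the vertices of the $\xi$-square $O,W,N_1,N_2$. Let $I(\cdot)$ be the bilinear interpolation of four values at these vertices, in this order. With $Q=1000\sum_j\xi_j(1-\xi_j)$ define

$$\omega_4=I(-1,a,b_1,b_2)+Q,\qquad f_4=I(30,0,-d_1,-d_2)+Q,$$

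$$f_3=I(1,0,2,2),\qquad f_2=-f_3,\qquad f_1=I(0,1,1,1),\qquad\omega_1=\omega_2=\omega_3=-1.$$

Perturb these functions by at most $0.005$ in their values and first partial derivatives. From now on, let $a=\omega_4(\cdot,W)$, $b_j=\omega_4(\cdot,N_j)$ and $d_j=f_4(\cdot,W)-f_4(\cdot,N_j)$ refer to the perturbed data. Their values and partial derivatives are within $0.01$ of those displayed above.

At a feasible $\xi$, both coordinates are within $0.04$ of $\{0,1\}$. On these four small squares, $\omega_4$ and $f_4$ increase strictly in each coordinate away from the vertex. Hence $\mathcal R_4$ consists of the feasible vertices for which no strictly feasible vertex is cheaper. The vertex $O$ is always strictly feasible and is the most expensive vertex. In particular, no outcome $\bot$ occurs at any level.

**A point of $\mathcal R$ with vertex $O$.** By Brouwer's theorem there is an $s^\star$ for which $a,b_1,b_2,d_1,d_2$ vanish at $(t,y)=(0,0)$. So $z=(s^\star,0,0,O)$ lies in $\mathcal R_4$.

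For $t=0$ and $y\ne0$, say with $y_1\ge y_2$, we have $b_1<0$ and $d_1>0$. Only $N_1$ and $N_2$ then occur in $\mathcal R_4$, which shows $z\in\mathcal R_3$.

For $t>0$ and $y=0$ we have $a,d_1,d_2<0$, so only $W$ occurs in $\mathcal R_4$. Hence all points of $\mathcal R_3(s^\star,t)$ have vertex $W$, which shows $z\in\mathcal R_2$. A minimizer of $f_1$ on $\mathcal R_2$ therefore lies in $\mathcal R$ and has $f_1\le0.005$.

**No solution has vertex $O$.** Assume that an $\varepsilon$-policy with $\varepsilon\le1/2$ has the outcome $(s,t^\circ,y^\circ,O)$. We suppress $s$ in the notation. Exact minimality at level 4 gives $a,b_1,b_2>0$ at $(t^\circ,y^\circ)$. By $\varepsilon$-minimality at level 3, no $\sigma_4(t^\circ,y)$ has vertex $W$. The number $\alpha=a(t^\circ,0)$ satisfies

$$0.99\,(y_1^\circ+y_2^\circ)<\alpha\le0.11-t^\circ.$$

At $(t^\circ,(2\alpha,0))$ we have $a<0$. We also have $b_2>0$ there, since $b_2$ increases in $y_1$ and decreases in $y_2$. So level 4 must choose $N_1$, which requires $b_1\le0$ and $d_1\ge0$ at this point. Together with the symmetric argument this yields

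$$b_j(t^\circ,0)\le4.02\alpha,\qquad d_j(t^\circ,0)\ge-2.02\alpha,\qquad j=1,2.$$

For $t=t^\circ+\alpha/2$ we obtain $a(t,0)\ge0.495\alpha$, $b_j(t,0)<-5\alpha$ and $d_j(t,0)>-3\alpha$.

Consider any $y$, by symmetry with $y_1\ge y_2$. Then $b_1(t,y)<0$, so level 4 does not choose $O$. It does not choose $W$ either:

- For $y_1\le\alpha/5$ we have $a(t,y)\ge0.495\alpha-0.404\alpha>0$.
- For $\alpha/5<y_1\le4\alpha$ we have $b_2(t,y)<0$ and $d_2(t,y)>0$.
- For $y_1>4\alpha$ we have $d_1(t,y)>0$.

Thus $\sigma_3(t)$ has vertex $N_1$ or $N_2$. Level 2 gains at least $0.99$ by choosing $t$, a contradiction. □

## 6 Final remarks

With inequality constraints, bounds on function values suffice for generic problems of all dimensions exactly up to three levels. With equations they fail at two levels, and so do bounds on any fixed number of derivatives. In both constructions, the first level uses its variables to restore a degeneracy that perturbations would otherwise destroy.

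The case of exactly two lower level equations lies between Proposition 2.4 and Theorem 2.6 and remains open. The proof of Proposition 2.5 gives no bound on $N$, so we do not know the smallest upper level dimension in which spurious points of order $r$ persist. Theorem 5.1 only concerns methods of order zero. Finally, Algorithm 1 is designed for a transparent convergence proof, and we make no claim about its efficiency.
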